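\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}[2]{\mathrm D\!\left(#1\,\middle\|\,#2\right)}
\newcommand{\bk}{\mathbf k}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\poly}{\operatorname{poly}}

\title{\textbf{Ranking Many-Player Information Structures\\ under Sequential Sampling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

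\begin{abstract}
Several players sample a source of correlated private signals, and each decides alone when to stop. We rank such sources when states and signals are finite, signal profiles have full support, and each player's signals identify the state. \emph{Large-budget dominance} compares the values of all team problems, allowing belief-invariant correlation and prices per observation that vary within a bounded ratio. \emph{Strategic dominance} compares Bayes correlated equilibrium outcomes in all games, allowing a vanishing expected overrun of the sample size. For generic pairs of sources, both orders are characterized by a new family of divergences, defined by entropic optimal transport along a network of types. With one player, these reduce to Kullback--Leibler divergences. With two players, no finite list of additive indices can replace them. Their largest ratio is the optimal rate at which one source, with belief-invariant correlation, reproduces the signal stream of another exactly. For players who sample conditionally independent sources and share only ordinary randomization, we also obtain the large-scale cost of any full-support information structure as the value of a finite convex program.
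\end{abstract}

\section{Introduction}\label{sec:intro}

The order of \citet{Blackwell1953} ranks few pairs of experiments, and repeated sampling ranks many more. \citet{LiLiu2026} show that the comparison becomes especially simple when the decision maker chooses when to stop. Generically, one experiment is better than another in all decision problems at all large budgets exactly when each of its Kullback--Leibler (KL) divergences is larger.

Much of the information that economists study is held by several people. Divisions of a firm follow the same market, and the members of a lending syndicate monitor the same borrower. Each decides how long to investigate and then acts without seeing what the others have seen. A source is then valuable partly for what it tells each player about the others. This paper asks what replaces KL divergence in that setting.

We study an information structure that delivers one private signal to each player at every draw. States and signals are finite, signal profiles have full support, and each player could eventually learn the state alone. We use two orders. Under \emph{large-budget dominance}, $F$ is at least as valuable as $G$ to every team whose sampling budget exceeds a common threshold. The price of an observation may vary over time within a bounded ratio, and the team may use any correlating device that tells no player anything about the state or the signals. Under \emph{strategic dominance}, $n$ draws of $F$, extended by a vanishing expected number of further draws, restrict Bayes correlated equilibrium outcomes in every game at least as much as $n$ draws of $G$. This is a sequential version of the many-player Blackwell order of \citet{BergemannMorris2016}.

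Theorem~\ref{thm:ranking} shows that, for generic pairs, both orders have the same characterization. Suppose that the state is $j$ and that each player's signals display a given frequency. The probability of this event decays at the rate of an entropic optimal transport cost between those frequencies. Now take a finite network of types for the players. Some types are \emph{convinced}: they have seen the frequencies of a particular state. The others are \emph{undecided}, and their frequencies are chosen to minimize the average transport cost over the network. We call the minimum a \emph{network divergence}. Generically, $F$ dominates $G$ if and only if every network divergence is at least as large under $F$.

With one player, this is the criterion of Li and Liu. With two, it departs from that criterion in two ways. First, correlation matters. A source can be better for each player separately and for an observer who pools their signals, and still fail to dominate. Second, the criterion is necessarily infinite. Even with two states, no finite list of positive additive indices suffices for dominance (Proposition~\ref{prop:infinite}).

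The main step is Theorem~\ref{thm:reproduction}. Let $\rho(F\to G)$ be the supremum of the ratios of the network divergences of $G$ to those of $F$. For every $r>\rho(F\to G)$, players who sample $F$ and use a device of the kind just described can generate a stream of signal profiles with exactly the distribution of a stream from $G$. Each player obtains her $t$-th signal within $rt+W$ draws, where $W$ has finite mean and does not depend on $t$. No rate below $\rho(F\to G)$ works. The difficulty is that a player who finds her evidence inconclusive can keep sampling but cannot ask the others to do so. Even after she learns the state, her report has to fit the reports of players who may already have stopped with a wrong conclusion.

Finally, we remove the correlating device. Suppose that the players sample conditionally independent sources at constant prices and share only ordinary randomization. Theorem~\ref{thm:cost} gives the exact region of expected sample sizes per copy with which they can produce many copies of a full-support information structure. The resulting cost is the value of a finite convex program. It grows without bound as informative signals approach a public signal. We also characterize large-budget dominance without the device, apart from ties, whenever one of the two sources is conditionally independent.

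\subsection{Related literature}

The closest paper is \citet{LiLiu2026}. We take from it the large-budget order, the use of exact reproduction to prove dominance, and the large-scale cost. For one player, their reproduction theorem is stronger than ours: it allows general signal spaces and has statewise rates with a square-root remainder. Their construction repeats an attempt until it succeeds, which several players cannot do without observing one another's success. Ours instead bounds the output distribution pointwise by the target and then supplies the missing mass. Fixed-sample comparisons for one decision maker are due to \citet{MoscariniSmith2002}, \citet{MPST2021}, and \citet{Farooq2024}.

One-draw comparisons for games include \citet{Gossner2000}, \citet{LRS2010,LRS2013}, and \citet{BergemannMorris2016}. Belief-invariant correlation is studied by \citet{Forges2006} and \citet{Liu2015}. For many draws, \citet{CEMS2008} prove common learning, using neighborhoods of the players' signal frequencies, as we do. \citet{FII2023} find that the speed of common learning depends only on the marginal signals of the worst-informed player, and they use this to rank structures in a given game at large sample sizes. Our thresholds are common to all problems, and correlation then matters at first order. We know of no earlier characterization of a many-player large-sample order with this uniformity.

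The transport cost is an $I$-projection in the sense of \citet{Csiszar1975}. When all players have the frequencies of one alternative state, it is the error exponent of distributed testing at zero rate \citep{Han1987,ShalabyPapamarcou1992,SalehkalaibarTan2021}. The device of taking a fixed sample and rarely extending it appears in \citet{LalithaJavidi2016}. Our cost function complements work on acquiring correlated information in games \citep{Denti2023,HebertLaO2023}.

Section~\ref{sec:example} gives an example and Section~\ref{sec:model} sets out the model. Sections~\ref{sec:ranking}--\ref{sec:cost} treat ranking, reproduction, and costs. Section~\ref{sec:conclusion} discusses what remains open. The appendix completes the proofs.

\section{A Motivating Example}\label{sec:example}

Two analysts must act on a state in $\{0,1\}$ without consulting each other. A draw from the independent pool $F$ gives each analyst a label that is correct with probability $0.75$, independently of the other label. In a draw from the shared pool $G$, both labels are correct with probability $0.69$ and both are wrong with probability $0.29$. Each of the two disagreements has probability $0.01$. The likelihood ratios of $G$ lie between $1/3$ and $3$, so one label from $F$ Blackwell dominates both labels from $G$ together.

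Table~\ref{tab:example} lists three ways in which a long sample can mislead the analysts when the state is $0$. An entry $x$ means that the probability of the event after $n$ draws is $e^{-nx+o(n)}$.

\begin{table}[ht]
\centering
\caption{Decay rates of misleading samples in state $0$}\label{tab:example}
\begin{tabular}{@{}lcc@{}}
\toprule
Observed frequencies & Independent pool & Shared pool\\
\midrule
Analyst 1's labels match state $1$ & $0.549$ & $0.339$\\
The pairs of labels match state $1$ & $1.099$ & $0.347$\\
Analyst 1's match state $1$, analyst 2's match state $0$ & $0.549$ & $1.236$\\
\bottomrule
\end{tabular}
\end{table}

The first two rows are KL divergences, and both favor the independent pool. The third is the smallest KL divergence from the state-$0$ distribution among joint distributions with the two specified marginals. It favors the shared pool, under which the analysts are much less likely to reach opposite conclusions.

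Sequential sampling does not remove this advantage. By Theorem~\ref{thm:reproduction} and Proposition~\ref{prop:properties}(b), reproducing the shared pool takes about $1.236/0.549\approx2.25$ draws of the independent pool per draw. By Theorem~\ref{thm:ranking}, at arbitrarily large budgets there are team problems and price schedules for which the shared pool is strictly better.

\section{Model}\label{sec:model}

\subsection{Environment}

There are $K\ge2$ states, forming a set $\Theta$, and $A\ge1$ players, indexed by $a$. An \emph{information structure} $E=(E_i)_{i\in\Theta}$ gives a distribution in each state on a finite set $\mathcal X=\prod_a\mathcal X_a$ of signal profiles. Player $a$'s marginal is $E_i^a$. The structure is \emph{conditionally independent} if each $E_i$ is the product of its marginals. The product $E\otimes E'$ gives every player her signals from one draw of each structure, the two draws being independent given the state.

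\begin{assumption}\label{ass:regular}
(a) Every $E_i$ has full support. (b) For every player $a$, the marginals $E_i^a$, $i\in\Theta$, are distinct.
\end{assumption}

A \emph{source} satisfies both parts, and a \emph{target} satisfies part (a). We write $\mathcal X_a$ for the signal sets of the structure being sampled and $\mathcal Z_a$ for those of the structure being reproduced.

In state $i$, the draws $X_1,X_2,\ldots$ from a source $E$ are independent with distribution $E_i$. Player $a$ observes $X_1^a,X_2^a,\ldots$ until she stops. She observes neither the signals nor the stopping decisions of the others.

Before sampling, she privately receives a random \emph{seed} $U_a$ in a standard Borel space. The distribution of the profile of seeds is specified conditional on the state and the sequence of draws. The seeds are \emph{belief-invariant} if the marginal distribution of each $U_a$ does not depend on these conditioning variables. No player then learns anything from her seed about the state or about anyone's signals, although the correlation among seeds may depend on both. This is the notion of \citet{Liu2015}, applied to the whole stream. The seeds are \emph{unmediated} if even their joint distribution does not depend on the state or the draws. Public and private randomization are unmediated.

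A \emph{policy} consists of belief-invariant seeds and, for each player, a stopping time $T_a$ and a finite-valued report $Y_a$. Both are determined by her seed and her own signals up to $T_a$, and $\E_iT_a<\infty$ in every state. The state-contingent distributions of $(Y_1,\ldots,Y_A)$ form the \emph{terminal structure} of the policy. A policy is unmediated if its seeds are.

\subsection{Large-budget dominance}

A \emph{team problem} $\mathcal D$ consists of a prior $\mu$, a finite action set for each player, and a common payoff $u(y,i)$ from the action profile $y$ in state $i$. For $\beta\in(0,1]$, a \emph{$\beta$-tariff} charges a player $p_t\in[\beta,1]$ for her $t$-th observation. Write $P(t):=p_1+\cdots+p_t$. With budget $b$, the value of source $E$ is
\[
V_b(E;\mathcal D,P):=\sup\Bigl\{\sum_i\mu_i\E_i\,u(Y,i):\ \sum_i\mu_i\sum_a\E_iP(T_a)\le b\Bigr\},
\]
where the supremum is over policies whose reports are actions.

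\begin{definition}\label{def:budget}
$F$ \emph{large-budget dominates} $G$ if, for every $\beta\in(0,1]$, there is $\bar b<\infty$ such that $V_b(F;\mathcal D,P)\ge V_b(G;\mathcal D,P)$ for all team problems $\mathcal D$, all $\beta$-tariffs $P$, and all $b\ge\bar b$.
\end{definition}

\citet{LiLiu2026} consider one player and a constant price. With one player, allowing tariffs leaves the generic ranking unchanged, as Theorem~\ref{thm:ranking} confirms. A team, however, can hold a lottery over who samples longest. This changes how many draws its members see together without changing their expected sample sizes. A tariff that rises after a deadline makes such lotteries costly. Our sufficiency result includes constant prices, but our proof of necessity uses rising tariffs.

\subsection{Strategic dominance}

A \emph{game} has a full-support prior, finite action sets, and a payoff function for each player. Given an information structure, a \emph{Bayes correlated equilibrium} recommends actions as a random function of the state and the signal profile, so that each player is willing to obey given her signal and recommendation. Its \emph{outcome} is the state-contingent distribution of actions.

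A \emph{belief-invariant kernel} is a family of distributions $\kappa_i(z\mid v)$ over profiles $z$, given a state $i$ and a profile $v$, whose marginal for player $a$ is a function $\kappa^a(z_a\mid v_a)$ of her own input alone. Structure $S$ is \emph{individually sufficient} for $S'$ if such a kernel carries $S_i$ to $S_i'$ for every $i$. By \citet[Theorem 2]{BergemannMorris2016}, this holds if and only if, in every game, each Bayes correlated equilibrium outcome under $S$ is also one under $S'$.

A \emph{sampling plan} consists of a finite public random variable, independent of the state and the draws, and bounded stopping times $N_a$. Each $N_a$ uses only that variable and player $a$'s own signals. The \emph{record} of the plan is the information structure that gives player $a$ the public variable and $X_1^a,\ldots,X_{N_a}^a$.

\begin{definition}
$F$ \emph{strategically dominates} $G$ if there are sampling plans $N^n$ for $F$, with $\E_i(N_a^n-n)^+\to0$ for all $i$ and $a$, such that the following holds for all large $n$. In every game, each Bayes correlated equilibrium outcome under the record of $N^n$ is also one under $G^{\otimes n}$.
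\end{definition}

\section{Ranking Information Structures}\label{sec:ranking}

\subsection{The ranking theorem}

Write $\KL{\cdot}{\cdot}$ for KL divergence. For a full-support structure $E$, a state $j$, and a profile $q=(q_a)_a$ with $q_a\in\Delta(\mathcal X_a)$, define the \emph{transport cost}
\[
J_j^E(q):=\min\bigl\{\KL{Q}{E_j}:Q\in\Delta(\mathcal X)\text{ has marginals }q_1,\ldots,q_A\bigr\}.
\]
This is an entropic optimal transport problem with cost function $-\log E_j$. For a profile of states $\bk\in\Theta^A$, let $E(\bk):=(E_{k_1}^1,\ldots,E_{k_A}^A)$, and write $E(j)$ when every $k_a$ equals $j$.

A \emph{network} consists of finite type sets $\mathcal T_a\supseteq\Theta$ and a distribution $\pi$ on $\prod_a\mathcal T_a$. Type $k\in\Theta$ is \emph{convinced of $k$}, and all other types are \emph{undecided}. An \emph{assignment} for $E$ gives each type $\tau_a$ a frequency $q_a(\tau_a)\in\Delta(\mathcal X_a)$, subject to $q_a(k)=E_k^a$ for $k\in\Theta$. The \emph{network divergence} is
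\[
I_{\pi j}(E):=\min_{\text{assignments }q}\ \sum_\tau\pi(\tau)\,J_j^E\bigl(q_1(\tau_1),\ldots,q_A(\tau_A)\bigr).
\]
A type has the same frequency in every profile in which it occurs, because a player does not know which types she faces. For a source $F$ and a target $G$, the \emph{conversion rate} is
\[
\rho(F\to G):=\sup_{\pi,j}\frac{I_{\pi j}(G)}{I_{\pi j}(F)},
\]
where $0/0:=0$. The pair is \emph{non-tied} if $\rho(F\to G)\ne1$.

\begin{theorem}[Ranking]\label{thm:ranking}
Let $F$ and $G$ be non-tied sources. The following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $F$ large-budget dominates $G$;
\item $F$ strategically dominates $G$;
\item $I_{\pi j}(F)\ge I_{\pi j}(G)$ for every network $\pi$ and every state $j$.
\end{enumerate}
For tied sources, each of \textup{(i)} and \textup{(ii)} still implies \textup{(iii)}.
\end{theorem}

The idea behind necessity is as follows. Suppose that the players can produce $G^{\otimes n}$ and usually stop by date $n$. Give each player $n$ signals with the frequency assigned to her type, and compute the expected frequency of her report. Belief invariance makes this depend on her type alone. A type convinced of $k$ behaves as she would in state $k$, so her reported frequency is close to $G_k^a$. We have turned an assignment for $F$ into one for $G$, and data processing shows that the cost has not increased. Appendix~\ref{app:ranking} gives the details. Sufficiency is proved in Section~\ref{sec:reproduction}.

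\subsection{One player versus many}

With one player, undecided types are optimally assigned $E_j$, so $I_{\pi j}(E)=\sum_k\pi(k)\KL{E_k}{E_j}$. Condition (iii) then compares KL divergences. Some features of that case carry over.

\begin{proposition}\label{prop:properties}
Let $F$ be a source and $G$ a target.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Each $I_{\pi j}$ is additive over products, and $\rho(F\to G)<\infty$.
\item If $F$ is conditionally independent, then
\[
\rho(F\to G)=\max_j\ \max_{\bk\ne(j,\ldots,j)}\frac{J_j^G(G(\bk))}{\sum_a\KL{F_{k_a}^a}{F_j^a}}.
\]
\item Given $F$ and the signal sets of $G$, the targets tied with $F$ have Lebesgue measure zero.
\end{enumerate}
\end{proposition}

When $F$ is correlated, the best frequency for an undecided type depends on the frequencies of the types she faces, which depend on the types they face, and so on. These interactions cannot be summarized by finitely many additive indices. Here an \emph{additive index} is a positive function $\Phi$ on sources with $\Phi(E\otimes E')=\Phi(E)+\Phi(E')$. Examples are the KL and R\'enyi divergences of individual or pooled signals.

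\begin{proposition}[No finite criterion]\label{prop:infinite}
Suppose there are two players and two states. For any additive indices $\Phi_1,\ldots,\Phi_d$, there are sources with $\Phi_l(F)>\Phi_l(G)$ for every $l$ such that $F$ dominates $G$ in neither order.
\end{proposition}

\section{Exact Reproduction}\label{sec:reproduction}

\subsection{The reproduction theorem}

\begin{theorem}[Exact reproduction]\label{thm:reproduction}
Let $F$ be a source and $G$ a target.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $r>\rho(F\to G)$. There are belief-invariant seeds, stopping times $N_a(1)\le N_a(2)\le\cdots$ for $F$, and reports $Z_t^a$ available to player $a$ at date $N_a(t)$, such that in every state $i$ the profiles $Z_1,Z_2,\ldots$ are independent with distribution $G_i$, and
\begin{equation}\label{eq:lag}
N_a(t)\le rt+W\quad\text{for all $a$ and $t$},\qquad W\ge0,\quad\E_iW<\infty.
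\end{equation}
For each $t$, the times $(N_a(t))_a$ belong to a sampling plan whose record is individually sufficient for $G^{\otimes t}$. If $G$ is conditionally independent, the seeds can be unmediated.
\item Suppose that, for all large $n$, a policy for $F$ with stopping times $N_a^n$ has terminal structure $G^{\otimes n}$, and that $\Prob_i(N_a^n>rn)\to0$ for all $i$ and $a$. Then $r\ge\rho(F\to G)$.
\end{enumerate}
\end{theorem}

This gives sufficiency in Theorem~\ref{thm:ranking}. For a non-tied pair, (iii) means $\rho(F\to G)<1$, so part (a) applies with some $r<1$. Then
\[
\E_i(N_a(n)-n)^+\le\E_i\bigl(W-(1-r)n\bigr)^+\to0,
\]
and (ii) follows from the theorem of Bergemann and Morris.

For (i), take any policy for $G$ with stopping times $T_a$, and run it on the reproduced stream. Draw its seeds $U'$ from their prescribed distribution given the state and $(Z_t)_t$, independently of everything else. Given the state, the draws of $F$, and the reproduction seeds $U$, each $U_a'$ has its fixed marginal. The combined seeds $(U_a,U_a')$ are therefore belief-invariant, and they are unmediated if both $U$ and $U'$ are. The expected payoff is unchanged, and player $a$ stops at $N_a(T_a)$, where $N_a(0):=0$. Extend a $\beta$-tariff $P$ linearly between integers. Its slope lies in $[\beta,1]$, so
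\[
P\bigl(N_a(T_a)\bigr)\le P(T_a)-\beta(1-r)T_a+W\le\bigl(1-\beta(1-r)\bigr)P(T_a)+W.
\]
A policy that respects budget $b$ under $G$ thus respects it under $F$ whenever
\[
b\ge\bar b:=\frac{A\max_i\E_iW}{\beta(1-r)}.
\]

\subsection{How the reproduction works}

The construction has four steps, which Appendix~\ref{app:reproduction} carries out.

\paragraph{Step 1: Translate frequencies.}
The minimax theorem turns the network inequalities into maps $\psi_j^a$ from a player's frequencies under $F$ to frequencies under $G$. They send $F_k^a$ to $G_k^a$ and satisfy $J_j^G(\psi_j(q))\le rJ_j^F(q)$. By averaging over several scales, we also make them constant near each $F_k^a$.

\paragraph{Step 2: Stop or learn the state.}
To produce $n$ signals, each player observes about $rn$ draws. If her frequency is near some $F_k^a$, its translation is $G_k^a$ whatever the state, and she stops. Otherwise, she samples further, estimates the state $j$, and applies $\psi_j^a$ to her \emph{original} frequency. That frequency contains what she knows about the players who may have stopped. The seeds couple the reports by an optimal transport plan.

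\paragraph{Step 3: Supply the missing mass.}
In every state, the resulting distribution is at most $1+n^{-2}$ times the target at every signal profile. With probability $2n^{-2}$, a public lottery directs the players to produce a residual structure instead. A fixed-point argument shows that this takes $O(n)$ observations, and the mixture equals the target exactly.

\paragraph{Step 4: Keep the players aligned.}
A player who samples further would fall out of step with the others. We prevent this by reserving a small fixed share of the dates. Those draws are converted into signals that are exactly independent across players given the state. Each player spends these signals at her own pace, while the remaining dates stay aligned.

\section{The Cost of Producing an Information Structure}\label{sec:cost}

We now restrict attention to unmediated policies. Let $E$ be a conditionally independent source, so that each player does her own research, and write $d_{kj}^a:=\KL{E_k^a}{E_j^a}$. Player $a$ pays $c_a>0$ per observation. Given a prior $\mu$ and a target $H$, let $C^E(H)$ be the infimum of $\sum_{a,i}c_a\mu_i\E_iN_a$ over unmediated policies with terminal structure $H$.

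Consider a distribution $\lambda$ of an array $(Z^{a,k})_{a,k}$, where $Z^{a,k}\in\mathcal Z_a$ is what player $a$ reports if she concludes that the state is $k$. For $\bk\in\Theta^A$, let $\lambda_{\bk}$ be the distribution of $(Z^{a,k_a})_a$. Let $\mathcal R(E\to H)$ be the set of nonnegative arrays $(r_{ai})$ for which some $\lambda$ satisfies
\begin{equation}\label{eq:region}
\KL{\lambda_{\bk}}{H_j}\le\sum_ar_{ak_a}\,d_{k_aj}^a\qquad\text{for all }\bk\in\Theta^A\text{ and }j\in\Theta.
\end{equation}
The constraint for $\bk=(j,\ldots,j)$ says that $\lambda_{\bk}=H_j$. All constraints are convex in $(\lambda,r)$. The set is nonempty: draw the profiles $(Z^{a,k})_a$ independently from the distributions $H_k$, and take $r$ large.

\begin{theorem}[Large-scale cost]\label{thm:cost}
Let $E$ be a conditionally independent source and $H$ a target.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every unmediated policy with terminal structure $H^{\otimes n}$ has $(\E_iN_a/n)_{a,i}\in\mathcal R(E\to H)$.
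\item For every $r\in\mathcal R(E\to H)$, every $\eta>0$, and all large $n$, some unmediated policy with bounded stopping times has terminal structure $H^{\otimes n}$ and $\E_iN_a\le(r_{ai}+\eta)n$ for all $a$ and $i$.
\end{enumerate}
Consequently,
\[
\lim_{n\to\infty}\frac{C^E(H^{\otimes n})}{n}=\inf_{r\in\mathcal R(E\to H)}\ \sum_{a,i}c_a\mu_ir_{ai}.
\]
\end{theorem}

Two consequences follow from the profile $\bk$ in which player $a$ concludes $i$ and everyone else concludes $j$. First, taking marginals in \eqref{eq:region} gives
\[
r_{ai}\ge\max_{j\ne i}\frac{\KL{H_i^a}{H_j^a}}{d_{ij}^a}.
\]
If $H$ is conditionally independent, these inequalities suffice, since all entries of the array can be independent. The cost is then the sum of the one-player costs of \citet{LiLiu2026}. Among targets with given marginals, the conditionally independent one is therefore cheapest.

Second, agreement is costly. Take two players with a common signal set, and let $\varepsilon$ be the probability that their signals differ under $H_j$. Under $\lambda_{(i,j)}$, the reports differ with probability at least $v:=\frac12\|H_i^1-H_j^2\|_1$. Data processing gives
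\[
r_{1i}\,d_{ij}^1\ge v\log(1/\varepsilon)-\log2.
\]
Under a full-support prior, the cost thus diverges as $H$ approaches an informative public signal, even if that signal says little about the state. This recalls the obstacle to coordination in \citet{Rubinstein1989}.

\begin{corollary}[Ranking without mediation]\label{cor:unmediated}
Let $F$ and $G$ be sources, and allow only unmediated policies in Definition~\ref{def:budget}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $G$ is conditionally independent and $\rho(F\to G)\ne1$, then $F$ large-budget dominates $G$ if and only if $\rho(F\to G)<1$.
\item If $F$ is conditionally independent, let $\rho^\circ$ be the least $r$ for which the constant array $r$ lies in $\mathcal R(F\to G)$. If $\rho^\circ\ne1$, then $F$ large-budget dominates $G$ if and only if $\rho^\circ<1$.
\end{enumerate}
\end{corollary}

\section{Concluding Remarks}\label{sec:conclusion}

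For one decision maker, stopping reduces the comparison of experiments to finitely many numbers, because inconclusive evidence can be replaced by further evidence. With several players, an inconclusive sample remains relevant after the state has been learned, since it indicates what the others have concluded. Network divergences measure this effect.

Our results leave several cases open. We have not characterized ties, or the order that uses constant prices alone. For the latter, we know that $\rho(F\to G)<1$ is sufficient. When both sources are correlated and only unmediated policies are allowed, our proof shows that $\rho(F\to G)\le1$ is necessary, but we have no matching sufficient condition. Finally, full support excludes sources with an exactly public component.

\part*{Appendix}
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Preliminaries}\label{app:prelim}

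Inequalities between distributions are pointwise. For profiles of marginals, put $\|q-q'\|:=\max_a\|q_a-q_a'\|_1$. An \emph{$n$-frequency} is the empirical distribution of a sequence of length $n$, and $\Unif_Q$ is the uniform distribution on the sequences with frequency $Q$.

We use the following standard facts \citep[Chapters 2 and 11]{CoverThomas2006}. Let $S$ be a full-support distribution on $\mathcal X$. There are at most $(n+1)^{|\mathcal X|}$ different $n$-frequencies, and each $n$-frequency $Q$ satisfies
\begin{equation}\label{eq:types}
S^{\otimes n}(\text{frequency}=Q)\le e^{-n\KL{Q}{S}},\qquad
\Unif_Q\le(n+1)^{|\mathcal X|}e^{n\KL{Q}{S}}S^{\otimes n}.
\end{equation}
If $R$ is a distribution on $\mathcal X^n$ and $\bar R$ is the average of its $n$ marginals, then
\begin{equation}\label{eq:single}
\KL{R}{S^{\otimes n}}\ge n\,\KL{\bar R}{S}.
\end{equation}
For each source there is $\zeta>0$ such that the players' maximum-likelihood estimates from $\ell$ of their own signals satisfy
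\begin{equation}\label{eq:ml}
\Prob_j(\text{some estimate differs from }j)\le AKe^{-\zeta\ell}.
\end{equation}
This follows from Markov's inequality applied to the square roots of the likelihood ratios.

\begin{lemma}[Transport costs]\label{lem:transport}
Let $E$ have full support. Each $J_j^E$ is convex. There are a constant $C_E$ and a nondecreasing function $\omega_E$, with $\omega_E(s)\to0$ as $s\to0$, such that
\[
|J_j^E(q)-J_j^E(q')|\le\omega_E(\|q-q'\|),\qquad
\tfrac12\|q-E(j)\|^2\le J_j^E(q)\le C_E\|q-E(j)\|^2.
\]
If each $q_a$ is an $n$-frequency, some joint $n$-frequency $Q$ has marginals $q$ and $\KL{Q}{E_j}\le J_j^E(q)+o(1)$, uniformly in $q$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Convexity follows from that of KL divergence. Let $Q$ have marginals $q$. Passing each coordinate through a maximal coupling of $q_a$ and $q_a'$ gives a distribution $Q'$ with marginals $q'$ and $\|Q-Q'\|_1\le A\|q-q'\|$. Since $\KL{\cdot}{E_j}$ is uniformly continuous, this yields $\omega_E$. Taking $Q=E_j$ and using $\KL{Q'}{E_j}\le\|Q'-E_j\|_1^2/\min_xE_j(x)$ yields the upper bound. The lower bound is Pinsker's inequality.

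For the last claim, let $Q^*$ attain $J_j^E(q)$, and fill $\lfloor nQ^*(x)\rfloor$ positions of a sequence with each profile $x$. Fewer than $|\mathcal X|$ positions remain, and each player has exactly that many signals left to place. Place them arbitrarily. The resulting frequency is within $2|\mathcal X|/n$ of $Q^*$ in $\ell_1$ distance.
\end{proof}

\begin{lemma}[From kernels to seeds]\label{lem:seeds}
Let each player have a finite-valued view $V_a$, determined by her signals and public randomization, and let $\kappa$ be a belief-invariant kernel. There are belief-invariant seeds, and reports that depend only on a player's own view and seed, whose distribution given the state $i$, all draws, and the public randomization is $\kappa_i(\cdot\mid V)$. This can be done for countably many profiles of views at once, with conditionally independent reports. If $\kappa$ is the product of its marginals, the seeds are unmediated.
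\end{lemma}

\begin{proof}
Player $a$'s seed contains the public randomization and a table with one report for each possible view $v_a$. Draw the entries at the realized views jointly from $\kappa_i(\cdot\mid V)$. Draw every other entry independently from $\kappa^a(\cdot\mid v_a)$. Whatever the state, the draws, and the public randomization, player $a$'s table has distribution $\bigotimes_{v_a}\kappa^a(\cdot\mid v_a)$. She reports the entry at her view. For several profiles of views, use conditionally independent tables. If $\kappa$ is a product, all entries of all tables are independent with fixed distributions.
\end{proof}

\begin{lemma}[Exact correction]\label{lem:correction}
Suppose that the players hold estimates $\hat\theta_a$ and that, in every state, some estimate is wrong with probability at most $\eta$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Using the estimates and a finite public random variable, they can generate exactly any information structure $R$ with $R_j(z)\ge\eta$ for all $j$ and $z$.
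\item Let $G$ be a target, $g:=\min_{j,z}G_j(z)$, $n\ge2$, and $\alpha:=2n^{-2}$. Suppose that $\eta\le g^n/2$ and that a structure $\tilde G$ satisfies $\tilde G_j\le(1+n^{-2})G_j^{\otimes n}$ for every $j$. Then $G^{\otimes n}=(1-\alpha)\tilde G+\alpha R$ for a structure $R$ as in \textup{(a)}.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given a structure $R'$, publicly draw independent profiles $z^k\sim R_k'$ for $k\in\Theta$, and let player $a$ report her coordinate of $z^{\hat\theta_a}$. Call the terminal structure $\Psi(R')$. In state $j$, the reports equal $z^j$ unless an estimate is wrong, so $|\Psi(R')_j(z)-R_j'(z)|\le\eta$. The continuous map $R'\mapsto R+R'-\Psi(R')$ therefore sends $\Delta(\mathcal Z)^\Theta$ into itself. By Brouwer's theorem it has a fixed point, at which $\Psi(R')=R$.

(b) Define $R$ by the stated identity. Each $R_j$ has total mass one. Since $(1-\alpha)(1+\alpha/2)\le1-\alpha/2$, we have $R_j\ge G_j^{\otimes n}/2\ge g^n/2$.
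\end{proof}

\section{Proof of Theorem~\ref{thm:reproduction}}\label{app:reproduction}

Write $\rho:=\rho(F\to G)$. It is finite by Proposition~\ref{prop:properties}(a), whose proof does not use this appendix.

\subsection{Translating frequencies}

\begin{lemma}\label{lem:translation}
For every $r_1>\rho$, there are $\epsilon>0$ and maps $\psi_j^a:\Delta(\mathcal X_a)\to\Delta(\mathcal Z_a)$ with the following properties. For each $a$, the closed $\epsilon$-balls around the points $F_k^a$ are disjoint, and every $\psi_j^a$ equals $G_k^a$ on the ball around $F_k^a$. Moreover, with $\psi_j(q):=(\psi_j^a(q_a))_a$,
\[
J_j^G(\psi_j(q))\le r_1J_j^F(q)\qquad\text{for all }j\text{ and }q.
\]
\end{lemma}

\begin{proof}
Choose an integer $M$ with $\rho\,(1+(1+8C_F)/M)\le r_1$. Let $\epsilon_0>0$ be less than half of every distance $\|F_k^a-F_{k'}^a\|_1$ with $k\ne k'$. For $l=1,\ldots,M$, choose $\epsilon_l\in(0,\epsilon_{l-1})$ with $\omega_F(\epsilon_l)\le\epsilon_{l-1}^2/(2M)$, and set $\epsilon:=\epsilon_M$. Let $\mathcal T_a$ be a finite $\epsilon$-net of $\Delta(\mathcal X_a)$ that contains every $F_k^a$. Identifying $F_k^a$ with $k$ makes each distribution $\pi$ on $\mathcal T:=\prod_a\mathcal T_a$ a network. Fix $j$.

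\emph{Maps on the net.} For an assignment $\phi$ for $G$, consider
\[
\sum_{q\in\mathcal T}\pi(q)\bigl[J_j^G(\phi(q))-\rho J_j^F(q)\bigr].
\]
This is continuous, convex in $\phi$, and linear in $\pi$, and both variables range over compact convex sets. The identity map is an assignment for $F$. Hence, for each $\pi$, the minimum over $\phi$ is at most $I_{\pi j}(G)-\rho I_{\pi j}(F)\le0$. By the minimax theorem, a single assignment $\phi$ satisfies
\begin{equation}\label{eq:net}
J_j^G(\phi(q))\le\rho J_j^F(q)\qquad\text{for all }q\in\mathcal T.
\end{equation}

\emph{Averaging over scales.} Let $\sigma_l(q_a):=F_k^a$ if $q_a$ is within $\epsilon_l$ of $F_k^a$. If there is no such $k$, let $\sigma_l(q_a)$ be a nearest point of $\mathcal T_a$. Then $\|\sigma_l(q)-q\|\le\epsilon_l$. Define
\[
\psi_j^a(q_a):=\frac1M\sum_{l=1}^M\phi_a(\sigma_l(q_a)).
\]
This equals $G_k^a$ within $\epsilon$ of $F_k^a$. Fix $q$ and put $s:=\|q-F(j)\|$. By Lemma~\ref{lem:transport}, $J_j^F(q)\ge s^2/2$, and there are three cases for $l$.
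\begin{itemize}
\item If $s\le\epsilon_l$, then $\sigma_l(q)=F(j)$ and $J_j^F(\sigma_l(q))=0$.
\item If $s>\epsilon_{l-1}$, then $J_j^F(\sigma_l(q))\le J_j^F(q)+\omega_F(\epsilon_l)\le(1+1/M)J_j^F(q)$.
\item If $\epsilon_l<s\le\epsilon_{l-1}$, then $J_j^F(\sigma_l(q))\le C_F(2s)^2\le8C_FJ_j^F(q)$.
\end{itemize}
The third case occurs for at most one $l$. Convexity and \eqref{eq:net} now give
\[
J_j^G(\psi_j(q))\le\frac\rho M\sum_{l=1}^MJ_j^F(\sigma_l(q))\le\rho\Bigl(1+\frac{1+8C_F}M\Bigr)J_j^F(q).\qedhere
\]
\end{proof}

\subsection{One batch}

Fix $\rho<r_1<r_2<r$, and take $\epsilon$ and $\psi$ from Lemma~\ref{lem:translation}. Let $B$ be the conditionally independent source with the same marginals as $F$. We call a player's signal from $B$ a \emph{token}.

In one batch, the players observe $m:=\lceil r_2n\rceil$ draws of $F$ and a finite public random variable. Each also holds a packet of $Ln$ tokens, which she may leave unopened. Given the state, the draws, the public variable, and the packets are independent. A player's \emph{view} consists of the public variable, her $m$ signals, and her packet if she opens it.

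\begin{lemma}\label{lem:batch}
There is an integer $L$ such that the following holds for all large $n$. There are rules for opening the packets, each using only the public variable and the player's own $m$ signals, and a belief-invariant kernel that carries the resulting views to $G^{\otimes n}$. In every state, each player opens her packet with probability at most $3n^{-2}$. If $G$ is conditionally independent, the kernel can be the product of its marginals.
\end{lemma}

\begin{proof}
Let $g:=\min_{j,z}G_j(z)$. By \eqref{eq:ml}, we can choose $L$ so that, for every $n$, the estimates based on the packets are all correct except with probability at most $g^ne^{-n}$. Put $\gamma:=(r_2-r_1)\epsilon^2/2$, and choose $\delta>0$ with $\omega_G(\delta)\le\gamma/3$. Let $\bar G_k$ be $G_k^{\otimes n}$ conditioned on every player's frequency being within $\delta$ of $G_k^a$. By \eqref{eq:types}, the conditioning event fails with exponentially small probability.

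\emph{Individual reports.} Let $q_a$ be the frequency of player $a$'s $m$ signals. If it is within $\epsilon$ of $F_k^a$, she is convinced of $k$. She leaves her packet closed, and her report in $\mathcal Z_a^n$ has the marginal distribution $\bar G_k^a$. Otherwise, she opens her packet and computes her estimate $\hat\theta_a$. Her report is then uniform among the sequences with a fixed $n$-frequency within $\delta$ of $\psi_{\hat\theta_a}^a(q_a)$. Such a frequency exists for large $n$. In both cases, her report is uniform given its frequency.

\emph{The coupling.} Suppose that the state is $j$. If everyone is convinced of $j$, draw the reports from $\bar G_j$. Otherwise, first draw the frequencies $q_a'$ of the reports independently from their prescribed distributions. By Lemma~\ref{lem:transport}, for large $n$ there is a joint $n$-frequency $Q'$ with marginals $q'$ and $\KL{Q'}{G_j}\le J_j^G(q')+\gamma/3$. Draw the reports from $\Unif_{Q'}$. Player $a$'s marginal of $\Unif_{Q'}$ is $\Unif_{q_a'}$, so this kernel is belief-invariant. Given the views and $q'$, \eqref{eq:types} bounds the distribution of the reports by
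\begin{equation}\label{eq:coupling}
\poly(n)\,e^{n(J_j^G(q')+\gamma/3)}\,G_j^{\otimes n}.
\end{equation}
Here and below, $\poly(n)$ denotes a polynomial that does not depend on the realized variables.

If $G$ is conditionally independent, draw the reports independently instead. In that case $\bar G_j$ is the product of its marginals and $J_j^G(q')=\sum_a\KL{q_a'}{G_j^a}$. Applying \eqref{eq:types} to each player again gives \eqref{eq:coupling}.

\emph{A pointwise bound.} Let $\tilde G_j$ be the distribution of the reports in state $j$. We split it into three parts. The event that everyone is convinced of $j$ contributes at most $\bar G_j$. The event that an opened packet yields a wrong estimate contributes at most $g^ne^{-n}\le e^{-n}G_j^{\otimes n}$.

On the remaining event, $\|q-F(j)\|>\epsilon$, so $J_j^F(q)\ge\epsilon^2/2$. Also $\|q'-\psi_j(q)\|\le\delta$. For a player convinced of $k$, this holds because $\psi_j^a(q_a)=G_k^a$, and for any other player it holds because her estimate is $j$. Thus $J_j^G(q')\le r_1J_j^F(q)+\gamma/3$. By \eqref{eq:types}, the profile $q$ has probability at most $\poly(n)e^{-mJ_j^F(q)}$. In view of \eqref{eq:coupling}, it contributes at most
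\[
\poly(n)\,e^{-n(r_2-r_1)J_j^F(q)+2n\gamma/3}\,G_j^{\otimes n}\le\poly(n)\,e^{-n\gamma/3}\,G_j^{\otimes n}.
\]
There are polynomially many profiles $q$. Adding the three parts gives $\tilde G_j\le(1+n^{-2})G_j^{\otimes n}$ for large $n$.

\emph{Correction.} With probability $1-2n^{-2}$, the public variable selects the procedure above. Otherwise, everyone opens her packet, and the players generate the residual structure of Lemma~\ref{lem:correction}(b). The mixture is exactly $G^{\otimes n}$. A player fails to be convinced of the true state with exponentially small probability, which gives the bound on opening.
\end{proof}

\subsection{The stream: proof of part (a)}

By \eqref{eq:ml} and Lemma~\ref{lem:correction}(a), a fixed number $m_0$ of draws of $F$, together with a finite public random variable, generates exactly one draw of $B$. Fix $n$ so large that Lemma~\ref{lem:batch} applies, $\ell:=m+m_0\le rn$, and $3L/n<1$. Divide time into cycles of $\ell$ draws. The first $m$ draws of cycle $s$ are used for batch $s$, and the last $m_0$ produce one token for each player. Every batch and every token uses fresh public randomization.

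Let $\xi_s^a:=Ln$ if player $a$ opens her packet in batch $s$, and $\xi_s^a:=0$ otherwise. She fills her packets in order with her earliest unused tokens, waiting for them if necessary. Given the state, the tokens are independent across players and dates, and independent of the draws and public variables of the batches. The latter determine all the $\xi_s^a$. Conditional on them, the opened packets are disjoint sets of independent tokens. The profiles of views are therefore independent across batches, each distributed as in Lemma~\ref{lem:batch}. Lemma~\ref{lem:seeds} supplies seeds under which the batches yield independent copies of $G^{\otimes n}$. These seeds are unmediated if $G$ is conditionally independent.

For $s=\lceil t/n\rceil$, player $a$ has completed batches $1,\ldots,s$ by date
\[
N_a(t):=\ell\max\{s,\ \xi_1^a+\cdots+\xi_s^a\}.
\]
This date is bounded and is known to her by the end of cycle $s$, so it is a stopping time. Let $W_a:=\sup_{s\ge0}\sum_{s'\le s}(\xi_{s'}^a-1)$. This is the maximum of a random walk with bounded increments and drift at most $3L/n-1<0$, so its mean is finite. Then $N_a(t)\le\ell(t/n+1+W_a)$, which gives \eqref{eq:lag} with $W:=\ell(1+\sum_aW_a)$.

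Finally, the times $N_a(t)$ use only own signals and the finitely many public variables drawn before their common upper bound. They thus form a sampling plan. A player's record determines her views in batches $1,\ldots,s$. The product of the $s$ kernels, restricted to the first $t$ reports, is belief-invariant and carries the record to $G^{\otimes t}$.\hfill$\square$

\subsection{The lower bound: proof of part (b)}

\begin{lemma}\label{lem:converse}
Suppose that a policy for $F$ has reports in $\mathcal Z_a^n$, terminal structure $H$ with $H_i\le(1+1/n)G_i^{\otimes n}$, and $\Prob_i(N_a>m)\le\eta$, for all $i$ and $a$. Then, for every network $\pi$ and state $j$,
\[
I_{\pi j}(G)\le\frac mnI_{\pi j}(F)+\frac1n+\omega_G\Bigl(2\eta+\frac2n\Bigr).
\]
\end{lemma}

\begin{proof}
Let $q$ be an optimal assignment for $F$, and let $Q_\tau$ attain $J_j^F(q(\tau))$ for each type profile $\tau$. Define a probability $\mathbb Q_\tau$ as follows. The first $m$ draws are independent with distribution $Q_\tau$, and later draws are independent with distribution $F_j$. Given the draws, the seeds have their state-$j$ distribution. Then $\KL{\mathbb Q_\tau}{\Prob_j}=mJ_j^F(q(\tau))<\infty$. In particular, the players stop $\mathbb Q_\tau$-almost surely.

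Let $R_\tau$ be the distribution of the reports under $\mathbb Q_\tau$. By \eqref{eq:single}, the bound on $H_j$, and data processing,
\begin{equation}\label{eq:processing}
n\,\KL{\bar R_\tau}{G_j}\le\KL{R_\tau}{G_j^{\otimes n}}\le\KL{R_\tau}{H_j}+1\le mJ_j^F(q(\tau))+1.
\end{equation}
By belief invariance, under $\mathbb Q_\tau$ the seed $U_a$ has its fixed distribution and is independent of the draws. The distribution of player $a$'s signals depends on $\tau$ only through $q_a(\tau_a)$. Hence her marginal of $\bar R_\tau$ depends only on $\tau_a$. Call it $q_a'(\tau_a)$. The left side of \eqref{eq:processing} is at least $nJ_j^G(q'(\tau))$.

If $\tau_a=k\in\Theta$, her seed and first $m$ signals are distributed as in state $k$. The distribution of her report is then within $2\eta$ of $H_k^a$ in $\ell_1$ distance. Since $\|H_k-G_k^{\otimes n}\|_1\le2/n$, we get $\|q_a'(k)-G_k^a\|_1\le2\eta+2/n$. Replacing each $q_a'(k)$ by $G_k^a$ yields an assignment for $G$ and raises each transport cost by at most $\omega_G(2\eta+2/n)$. Averaging \eqref{eq:processing} under $\pi$ completes the proof.
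\end{proof}

Part (b) follows by taking $m=\lfloor rn\rfloor$ and letting $n\to\infty$.\hfill$\square$

\section{Proofs of Theorem~\ref{thm:ranking} and Propositions~\ref{prop:properties} and~\ref{prop:infinite}}\label{app:ranking}

\subsection{Proof of Theorem~\ref{thm:ranking}}

Section~\ref{sec:reproduction} proved sufficiency. The two remaining implications hold for every pair of sources.

\begin{proof}[Proof that \textup{(ii)} implies \textup{(iii)}]
By the theorem of Bergemann and Morris, the record of $N^n$ is individually sufficient for $G^{\otimes n}$ when $n$ is large. Lemma~\ref{lem:seeds} turns the kernel into a policy with the same stopping times and terminal structure $G^{\otimes n}$. Since $\Prob_i(N_a^n>n)\le\E_i(N_a^n-n)^+\to0$, Theorem~\ref{thm:reproduction}(b) gives $\rho(F\to G)\le1$.
\end{proof}

\begin{proof}[Proof that \textup{(i)} implies \textup{(iii)}]
Fix $\beta$, and let $n$ be so large that $b:=A\beta n$ exceeds the threshold for $\beta$. Take the uniform prior and the tariff with $p_t=\beta$ for $t\le n$ and $p_t=1$ afterward. Under $G$, the team can afford the terminal structure $G^{\otimes n}$.

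Let $\mathcal P$ be the set of terminal structures with reports in $\mathcal Z_a^n$ that the team can afford under $F$. Public randomization makes $\mathcal P$ convex. Suppose that $G^{\otimes n}$ were outside its closure. The coefficients of a strictly separating linear functional would then be the payoffs of a team problem in which $G$ is strictly more valuable, contrary to (i). So $G^{\otimes n}$ lies in the closure. As it has full support, some $H\in\mathcal P$ and a policy generating it satisfy
\begin{equation}\label{eq:separation}
H_i\le(1+1/n)G_i^{\otimes n},\qquad\E_i(N_a-n)^+\le KA\beta n\qquad\text{for all $i$ and $a$}.
\end{equation}
The second inequality follows from the budget constraint and $P(t)\ge(t-n)^+$.

Let $m:=\lceil(1+\sqrt\beta)n\rceil$. Markov's inequality gives $\Prob_i(N_a>m)\le KA\sqrt\beta$. Applying Lemma~\ref{lem:converse} and letting $n\to\infty$ yields
\[
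I_{\pi j}(G)\le(1+\sqrt\beta)I_{\pi j}(F)+\omega_G(3KA\sqrt\beta).
\]
Now let $\beta\to0$. The argument is the same if only unmediated policies are allowed.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:properties}}

(a) Products of assignments and of transport plans give $I_{\pi j}(E\otimes E')\le I_{\pi j}(E)+I_{\pi j}(E')$. Conversely, an assignment and plans for $E\otimes E'$ project to assignments and plans for the two factors. A plan $Q$ with projections $Q^{(1)}$ and $Q^{(2)}$ satisfies $\KL{Q}{E_j\otimes E_j'}\ge\KL{Q^{(1)}}{E_j}+\KL{Q^{(2)}}{E_j'}$, which proves additivity.

Let $w$ be the probability under $\pi$ that some player is convinced of a state other than $j$. Assigning $G_j^a$ to all undecided types gives $I_{\pi j}(G)\le4C_Gw$. Lemma~\ref{lem:transport} also gives $I_{\pi j}(F)\ge\frac w2\min_{a,\,k\ne j}\|F_k^a-F_j^a\|_1^2$. The ratios are therefore bounded.

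(b) Here $J_j^F(q)=\sum_a\KL{q_a}{F_j^a}$, so it is optimal to assign $F_j^a$ to every undecided type. Let $\bk(\tau)$ replace the undecided types in $\tau$ by $j$. Then
\[
I_{\pi j}(F)=\sum_\tau\pi(\tau)J_j^F\bigl(F(\bk(\tau))\bigr),\qquad
I_{\pi j}(G)\le\sum_\tau\pi(\tau)J_j^G\bigl(G(\bk(\tau))\bigr).
\]
So $\rho(F\to G)$ is at most the stated maximum. A network concentrated on a maximizing $\bk$ attains it.

(c) The divergence $I_{\pi j}(G)$ is the minimum of $\sum_\tau\pi(\tau)\KL{Q_\tau}{G_j}$, which is jointly convex in the plans and $G$. The constraints are jointly linear in the plans, the assignment, and $G$. Hence $I_{\pi j}(G)$ and $\rho(F\to G)$ are convex in $G$. The latter is finite, and thus continuous, on the set of targets. It vanishes at any target that does not depend on the state. By convexity, it equals one at most once on each ray from such a target. Integration in polar coordinates gives the claim.\hfill$\square$

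\subsection{Proof of Proposition~\ref{prop:infinite}}

We first show that the network divergences span an infinite-dimensional space of functions on sources. Let $\Theta=\{0,1\}$. For $c\in(0,1)$ and small $h>0$, define a source on $\{-1,1\}^2$ by
\[
E_0^{c,h}(x):=\frac{1+cx_1x_2}4,\qquad E_1^{c,h}(x):=\frac{1+hx_1+hx_2+cx_1x_2}4.
\]
Identify each marginal with its mean $v_a$. Then $J_0(v)$ is the Legendre transform of the log moment generating function of $E_0^{c,h}$. Its Hessian at zero is the inverse covariance matrix, so
\[
J_0(v)=\frac{v_1^2+v_2^2-2cv_1v_2}{2(1-c^2)}+o(|v|^2).
\]
Give each player one undecided type $*$. For $\alpha\in(0,1)$, let $\pi_\alpha$ put mass $\alpha/2$ on each of $(1,*)$ and $(*,1)$, and mass $1-\alpha$ on $(*,*)$. Type $1$ has mean $h$. By the quadratic bounds in Lemma~\ref{lem:transport}, the optimal means of the undecided types are $O(h)$. After rescaling by $h$, the limiting problem is convex and symmetric, so
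\begin{align*}
\lim_{h\to0}\frac{2(1-c^2)}{h^2}I_{\pi_\alpha0}(E^{c,h})
&=\min_x\bigl\{\alpha(1+x^2-2cx)+2(1-\alpha)(1-c)x^2\bigr\}\\
&=\alpha-\frac{\alpha^2c^2}{\alpha+2(1-\alpha)(1-c)}.
\end{align*}
As rational functions of $c$, these limits have distinct poles for distinct $\alpha$. They are therefore linearly independent, and so are the functions $I_{\pi_\alpha0}$.

Choose $I=I_{\pi_\alpha0}$ outside the span of $\Phi_1,\ldots,\Phi_d$. By linear algebra, there are finitely many sources $E^{(s)}$ and real weights $w_s$ with $\sum_sw_s\Phi_l(E^{(s)})=0$ for all $l$ and $\sum_sw_sI(E^{(s)})<0$. Raising one weight slightly makes the first $d$ sums positive and keeps the last negative. After a rational approximation and rescaling, the weights are integers. Let $F$ be the product of $w_s$ copies of each $E^{(s)}$ with $w_s>0$, and let $G$ be the product of $-w_s$ copies of each with $w_s<0$. The signs of the sums show that both products are nonempty. Additivity gives $\Phi_l(F)>\Phi_l(G)$ for all $l$ and $I(F)<I(G)$. Theorem~\ref{thm:ranking} rules out both orders.\hfill$\square$

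\section{Proofs for Section~\ref{sec:cost}}\label{app:cost}

\subsection{Proof of Theorem~\ref{thm:cost}(a)}

Draw the seeds once. Give each player $K$ streams of signals, the $k$-th with distribution $E_k^a$, all independent of one another and of the seeds. Let $Y^{a,k}\in\mathcal Z_a^n$ be her report when she runs her policy on stream $k$. Let $\lambda$ be the distribution of the array $(Y_s^{a,k})_{a,k}$ at an independent, uniformly chosen position $s\le n$.

Fix $\bk$ and $j$. Consider the seeds together with the signals that each player $a$ sees on stream $k_a$ before stopping. Given the seeds, these stopped sequences are independent across players, as they are in state $j$. Their log-likelihood ratio against state $j$ is thus the sum of the players' stopped log-likelihood ratios. By Wald's identity, its mean is $\sum_ad_{k_aj}^a\E_{k_a}N_a$. Data processing and \eqref{eq:single} give
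\begin{equation}\label{eq:hybrid}
n\,\KL{\lambda_{\bk}}{H_j}\le\sum_ad_{k_aj}^a\,\E_{k_a}N_a,
\end{equation}
which is \eqref{eq:region}. If the terminal structure is only bounded by $(1+1/n)H^{\otimes n}$, the same argument gives \eqref{eq:hybrid} with $1$ added on the right, as in \eqref{eq:processing}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cost}(b)}

Let $(\lambda,r)$ satisfy \eqref{eq:region}. It suffices to prove the bound with $3\eta$ in place of $\eta$.

\emph{Tests.} At date $\lceil(r_{ak}+2\eta)n\rceil$, if player $a$ is still sampling, she stops and concludes $k$ provided that her log-likelihood ratio for $k$ against each $j\ne k$ is at least $(r_{ak}+\eta)nd_{kj}^a$. Two such tests cannot succeed at the same date. If none succeeds, she continues to date $Ln$ and takes her maximum-likelihood estimate. Denote her conclusion by $\hat k_a$. For a large fixed $L$, Markov's inequality and \eqref{eq:ml} give
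\begin{equation}\label{eq:tests}
\Prob_j(\hat k_a=k)\le2e^{-(r_{ak}+\eta)nd_{kj}^a}\qquad\text{for all $j$ and $k$}.
\end{equation}
By the law of large numbers, her expected sample size in state $k$ is at most $(r_{ak}+2\eta)n+o(n)$.

\emph{Reports.} Let $d:=\min_{a,\,k\ne j}d_{kj}^a>0$. For $n$ independent arrays with distribution $\lambda$, write $Z_s^{\bk}:=(Z_s^{a,k_a})_a$. Let $\Omega$ be the event that
\[
\sum_{s=1}^n\log\frac{\lambda_{\bk}(Z_s^{\bk})}{H_j(Z_s^{\bk})}\le n\Bigl(\KL{\lambda_{\bk}}{H_j}+\frac{\eta d}2\Bigr)\qquad\text{for all $\bk$ and $j$}.
\]
The summands are bounded, so $\Omega$ fails with exponentially small probability. Publicly draw the arrays conditional on $\Omega$, and let player $a$ report $(Z_s^{a,\hat k_a})_{s\le n}$.

Fix the state $j$. If everyone concludes $j$, the distribution of the reports is at most $H_j^{\otimes n}/\Prob(\Omega)$. For any other profile $\bk$ of conclusions, it is at most $e^{n(\KL{\lambda_{\bk}}{H_j}+\eta d/2)}H_j^{\otimes n}/\Prob(\Omega)$. The conclusions are independent, so \eqref{eq:tests} and \eqref{eq:region} bound the probability of that profile by $2^Ae^{-n(\KL{\lambda_{\bk}}{H_j}+\eta d)}$. For large $n$, the distribution of the reports in state $j$ is therefore at most
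\[
\frac{1+(2K)^Ae^{-n\eta d/2}}{\Prob(\Omega)}\,H_j^{\otimes n}\le(1+n^{-2})H_j^{\otimes n}.
\]
With probability $2n^{-2}$, let a public lottery select instead the residual structure of Lemma~\ref{lem:correction}(b). By \eqref{eq:ml}, it requires $O(n)$ observations per player. The terminal structure is now exactly $H^{\otimes n}$, and expected sample sizes rise by $O(1/n)$. This proves (b), and the formula for the cost follows from (a) and (b).\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:unmediated}}

(a) The seeds in Theorem~\ref{thm:reproduction}(a) are unmediated, so the proof of sufficiency in Section~\ref{sec:reproduction} applies. So does the proof of necessity in Appendix~\ref{app:ranking}.

(b) Suppose that $\rho^\circ<r<1$. Theorem~\ref{thm:cost}(b) gives an $n$ and an unmediated policy for $F$, with bounded stopping times, that produces $G^{\otimes n}$ and has $\E_iN_a<rn$ for all $i$ and $a$. Let each player repeat it on her unused signals, with a fresh profile of seeds for each repetition. The players' streams are independent, so the repetitions are independent and identically distributed even though the players finish them at different dates. The cumulative excess of a player's sample sizes over $rn$ is a random walk with bounded increments and negative drift. Its maximum has finite mean, which gives \eqref{eq:lag}. Dominance follows as in Section~\ref{sec:reproduction}.

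Conversely, dominance yields, for each $\beta$ and all large $n$, an unmediated policy satisfying \eqref{eq:separation}. By the remark after \eqref{eq:hybrid}, some $\lambda$ satisfies
\[
\KL{\lambda_{\bk}}{G_j}\le(1+KA\beta)\sum_a\KL{F_{k_a}^a}{F_j^a}+\frac1n\qquad\text{for all $\bk$ and $j$}.
\]
The set of distributions $\lambda$ is compact. Letting $n\to\infty$ and $\beta\to0$ gives $\rho^\circ\le1$.\hfill$\square$

\end{document}
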